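\documentclass[reqno,a4paper,12pt]{amsart}
\usepackage{amssymb}
\usepackage[utf8]{inputenc}
\usepackage{hyperref}

\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\renewcommand{\S}{\mathbb{S}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dft}{\operatorname{def}}
\newcommand{\dist}{\operatorname{dist}}
\renewcommand{\Im}{\operatorname{Im}}
\renewcommand{\Re}{\operatorname{Re}}

\begin{document}

\title[Optimal spectra on flat tori]{When is a ball of frequencies optimal for the expected Riesz energy on a flat torus?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\keywords{Riesz energy, Determinantal processes, Torus, Harmonic ensemble, Lattice points}

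\begin{abstract}
We ask when a ball of frequencies exactly minimizes the expected Riesz $s$-energy among the determinantal processes spanned by $N$ exponentials on a flat torus. The answer changes at $s=3$. On every torus of dimension $d\ge5$, no ball is optimal for large $N$ if $0<s<3$, and for $1<s<3$ we find the exact order of the distance from the optimal sets to balls. Balls also fail in dimensions $2$, $3$ and $4$, for smaller ranges of $s$. If $3<s<d$, balls are optimal for infinitely many $N$ on every rational torus of dimension $d\ge7$. For these $s$, on even unimodular tori of dimension $d\ge16$, the harmonic ensemble of every large eigenvalue is the only optimal process of its size.
\end{abstract}

\maketitle

\section{Introduction}

The purpose of this paper is to study which translation invariant projection kernels of rank $N$ on a flat torus $\R^d/\Lambda$ give exactly the least expected Riesz energy. Throughout, $d\ge2$, the lattice $\Lambda$ is normalized to have covolume one, and $L=\Lambda^*$ is its dual. Such a kernel is given by a set of $N$ frequencies in $L$.

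On the sphere, Beltr\'an, Marzo and Ortega-Cerd\`a \cite{BMOC} proved in some cases that the harmonic ensemble is the best process with an isotropic projection kernel. On the torus, Marzo and Ortega-Cerd\`a \cite{MOC} took the frequencies in large dilates of a fixed domain. They showed that the ball gives the best asymptotics, for all $0<s<d$ and all $\Lambda$, and observed that the problem for a given $N$ is difficult. One might expect its solution to be a ball again. We show that this depends on $s$.

\begin{itemize}
\item Let $s_2=2$, $s_3=5/2$, $s_4=11/4$ and $s_d=3$ for $d\ge5$. If $0<s<s_d$, then on every torus and for all large $N$ no ball is optimal, whatever its center (Theorem \ref{th:never}).
\item If $1<s<\min(s_d,d-1)$, the optimal sets differ from the nearest ball in a layer whose width is of exact order $N^{-(s-1)/(2d)}$ (Theorems \ref{th:never} and \ref{th:upper}). This is much less than the spacing of the lattice.
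\item If $d\ge7$, $3<s<d$ and the torus is rational, then for infinitely many $N$ all the optimal sets are balls. If moreover $\Lambda$ is even unimodular and $d\ge16$, the harmonic ensemble of every large eigenvalue is the only optimal process of its size (Theorem \ref{th:exact}).
\end{itemize}

For example, on the torus of the Leech lattice all large harmonic ensembles are optimal when $3<s<24$, and none is when $0<s<3$.

\subsection{Riesz energy}

Following \cite{HSS}, for $0<s<d$ let $F_{s,\Lambda}(x)$ be the analytic continuation in $s$ of $\sum_{\lambda\in\Lambda}|x+\lambda|^{-s}$, plus the constant $2\pi^{d/2}/(\Gamma(\frac s2)(d-s))$. The periodic Riesz energy of $x_1,\dots,x_N$ is
\[
E_{s,\Lambda}=\sum_{i\ne j}F_{s,\Lambda}(x_i-x_j).
\]

\subsection{Determinantal processes and their spectra}

Write $e(t)=e^{2\pi it}$. A set $S\subset L$ of $N$ points defines the projection kernel $\sum_{w\in S}e(w\cdot(x-x'))$, and hence a determinantal process with $N$ points. We call $S$ its spectrum. Translating $S$ by a vector of $L$ does not change the process. All we need to know about these processes is the following formula.

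\begin{proposition}[{\cite[Theorem 1]{MOC}}]
For $0<s<d$, the process with spectrum $S$ has
\[
\mathbb E(E_{s,\Lambda})=\frac{2\pi^{d/2}(N^2-N)}{\Gamma(\frac s2)(d-s)}-\frac{\pi^{s-\frac d2}\Gamma(\frac{d-s}2)}{\Gamma(\frac s2)}\,W(S),
\qquad W(S)=\sum_{\substack{w,w'\in S\\ w\ne w'}}|w-w'|^{s-d}.
\]
\end{proposition}

A spectrum is \emph{optimal} if it maximizes $W$ among the subsets of $L$ of the same size. Optimal spectra exist. Indeed, let $u$ belong to a fixed basis of $L$. If the numbers $w\cdot u$, $w\in S$, leave a gap longer than $|u|^2$, moving the upper part of $S$ by $-u$ increases $W$. This leaves finitely many candidates up to translation.

\begin{definition}
A set $S\subset L$ is \emph{$\eta$-close} to the open ball $B(c,R)$ if
\[
L\cap B(c,R-\eta)\subset S\subset\overline{B}(c,R+\eta).
\]
It is a \emph{lattice ball} if it is $0$-close to some ball. Its \emph{defect} $\dft(S)$ is the infimum of the $\eta\ge0$ for which it is $\eta$-close to some ball.
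\end{definition}

The center $c\in\R^d$ is arbitrary, and a lattice ball may contain any subset of the lattice points on its boundary. So there are lattice balls of every size. The process with spectrum $L\cap\overline B(0,R)$ uses all the eigenfunctions of the Laplacian up to a given eigenvalue, and we call it the \emph{harmonic ensemble}.

\subsection{Some known results}

For translation invariant kernels in Euclidean space, where there is no lattice of frequencies, the ball minimizes the renormalized energy in dimensions one and two \cite{BS}, and it gives the most repulsive process in the sense of \cite{BL}. The discrepancy and the transport cost of processes on the torus are studied in \cite{BGM}.

The continuous version of $W$ is $\mathcal I(E)=\iint_{E\times E}|x-x'|^{s-d}dx\,dx'$, which is maximized by balls. We will use the following theorem of Fusco and Pratelli \cite[Theorem A]{FP}; see also \cite{BC}. If $1<s<d$ and $|E|=|B(0,1)|$, then
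\begin{equation}\label{FP}
\inf_c|E\triangle B(c,1)|^2\le C\big(\mathcal I(B(0,1))-\mathcal I(E)\big).
\end{equation}
The closest discrete results that we know are the continuum limit for hard spheres with Riesz attraction \cite{KP}, and the fluctuation estimates for other lattice isoperimetric problems in \cite{CKM} and the references given there. They show that optimizers approach the continuous shape. We know of no earlier result that decides whether large lattice balls maximize $W$.

We count lattice points with the theta sum method of Bentkus and G\"otze \cite{BG,G}, and we need an estimate of G\"otze and Margulis. Let $\mathrm{SL}_2(\R)$ act on $\R^{2d}=\R^2\otimes\R^d$ through the first factor. For a lattice $\Gamma\subset\R^{2d}$ let $\alpha(\Gamma)\ge1$ be the largest inverse covolume of a subgroup of $\Gamma$ in its linear span, the trivial subgroup having covolume one. If $\beta>2/d$, then
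\begin{equation}\label{GM}
\int_{\mathrm{SO}(2)}\alpha(MO\Gamma)^\beta\,dO\le C_{\beta,d}\,\alpha(\Gamma)^\beta\|M\|^{\beta d-2},\qquad M\in\mathrm{SL}_2(\R);
\end{equation}
see \cite{BGHM} (Section 6 of the first arXiv version).

\section{Potentials and lattice points}

Implied constants may depend on $\Lambda$, $s$ and other fixed parameters, but not on $N$ or on the centers of the balls. Let $k(x)=|x|^{s-d}$ and $g_\ell(x)=e^{-\pi|x|^2/\ell^2}$. For a constant $C_0>0$,
\[
k=C_0\int_0^\infty g_\ell\,\ell^{s-d}\,\frac{d\ell}\ell .
\]
We write $k_{<\ell_0}$ and $k_{>\ell_0}$ for the parts of this integral with $\ell<\ell_0$ and $\ell>\ell_0$.

Given $S$ and a ball $B=B(c,R)$ with $R\ge1$, let $\delta_S$ be the counting measure of $S$ and put
\[
\mu=\delta_S-\one_B,\qquad V=k*\one_B,\qquad U_S(x)=\sum_{w\in S\setminus\{x\}}k(x-w).
\]
The function $V$ is a strictly decreasing function of $|x-c|$. We call $V_R$ its value on $\partial B$, and we write $\theta(x)=(x-c)/|x-c|$. Clearly
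\begin{equation}\label{UV}
U_S=V+k_{>1}*\mu+O(1)\qquad\text{on }L.
\end{equation}
Replacing $w\in S$ by $w'\notin S$ changes $W$ by $2(U_S(w')-U_S(w)-k(w-w'))$. So an optimal spectrum satisfies
\begin{equation}\label{swap}
U_S(w')\le U_S(w)+O(1),\qquad w\in S,\quad w'\in L\setminus S.
\end{equation}
If $S$ is $1$-close to $B$, comparing each point of $S$ with a fundamental cell gives
\begin{equation}\label{trivial}
|\nabla^j(g_\ell*\mu)|\lesssim\ell^{-j}\min(\ell,R)^{d-1},\qquad \ell\ge1,\quad j=0,1,2.
\end{equation}

For $s>1$ let $\mathcal Kf(\theta)=\int_{\S^{d-1}}k(\theta-\theta')f(\theta')\,d\theta'$. By the Funk--Hecke formula, $\mathcal K$ multiplies the spherical harmonics of degree $j$ by numbers $\kappa_j>0$ with
\begin{equation}\label{eigen}
\frac{\kappa_{j+1}}{\kappa_j}=\frac{2j+d-s}{2j+d+s-2}<1.
\end{equation}
In this range $V$ is $C^1$, and the divergence theorem gives $\nabla V=-\kappa_1R^{s-1}\theta$ on $\partial B$. Hence
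\begin{equation}\label{slope}
V(x)=V_R-(\kappa_1+o(1))R^{s-1}(|x-c|-R)\qquad\text{if } |x-c|-R=o(R).
\end{equation}

\subsection{Theta sums}

For $\ell\ge1$ put
\[
\varphi_\ell(t)=\ell^{-d}\sup_{x,\xi\in\R^d}\Big|\sum_{w\in L}g_\ell(w-x)\,e\big(t|w|^2/2+\xi\cdot w\big)\Big|.
\]
The next lemma is deduced from \eqref{GM} as in \cite{BGHM}.

\begin{lemma}\label{moments}
Let $\beta>2/d$. For $1/\ell\le\tau\le1$ and for each fixed bounded interval $I$,
\[
\frac1\tau\int_\tau^{2\tau}\varphi_\ell^{2\beta}\,dt\lesssim\ell^{-2}\tau^{\beta d-2},
\qquad\int_I\varphi_\ell^{2\beta}\,dt\lesssim\ell^{-2}.
\]
\end{lemma}

\begin{proof}
Square the sum, fix the difference $u$ of the two variables and apply Poisson summation in the other one. This gives
\begin{equation}\label{weyl}
\varphi_\ell(t)^2\le\ell^{-d}\sum_{\lambda\in\Lambda,\,u\in L}e^{-\frac\pi2(\ell^2|\lambda+tu|^2+|u|^2/\ell^2)}.
\end{equation}
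Let $a_\ell=\operatorname{diag}(\ell,1/\ell)$, $n_t=\left(\begin{smallmatrix}1&t\\0&1\end{smallmatrix}\right)$ and $\Gamma_0=\Lambda\times L$. By Minkowski's second theorem the sum in \eqref{weyl} is $\lesssim\alpha(a_\ell n_t\Gamma_0)$. For $0\le v\le1$, the matrix $n_v$ is a bounded lower triangular matrix times a rotation of angle $\arctan v$, and the triangular factor stays bounded under conjugation by $a_T$, $T\ge1$. So \eqref{GM} gives
\[
\int_0^1\alpha(a_Tn_v\Gamma)^\beta dv\lesssim\alpha(\Gamma)^\beta T^{\beta d-2}.
\]
The second claim follows on taking $T=\ell$ and $\Gamma=n_{t_1}\Gamma_0$ with $t_1\in I$.

For the first, cover $[\tau,2\tau]$ by intervals $[t_1,t_1+\tau^2]$ with $\tau\le t_1\le2\tau$, and write $a_\ell n_{t_1+\tau^2v}=a_{\ell\tau}n_va_{1/\tau}n_{t_1}$. The nonzero vectors $((\lambda+t_1u)/\tau,\tau u)$ of $\Gamma=a_{1/\tau}n_{t_1}\Gamma_0$ have length at least $|u|$ if $\lambda=0$, and at least $|\lambda|/4$ otherwise. Hence $\alpha(\Gamma)\lesssim1$, and we take $T=\ell\tau$.
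\end{proof}

Given $c$, $x$ and $\ell$, let
\[
\Theta(t)=\sum_{w\in L}g_\ell(w-x)\,e(t|w-c|^2/2),
\]
and let $\Theta_0(t)$ be the corresponding integral over $\R^d$. With $b=(\ell^{-2}+t^2\ell^2)^{1/2}$, Poisson summation gives
\begin{equation}\label{poisson}
|\Theta-\Theta_0|\le(\ell/b)^{d/2}\sum_{\lambda\in\Lambda\setminus\{0\}}e^{-\pi|\lambda-t(x-c)|^2/b^2},\qquad|\Theta_0|\le|t|^{-d/2}.
\end{equation}

\subsection{Lattice points in a Gaussian window}

Put $r=|x-c|$ and
\[
D(x,\ell)=\sup_{T>0}\Big|\sum_{w\in L\cap B(c,T)}g_\ell(w-x)-\int_{B(c,T)}g_\ell(w-x)\,dw\Big|.
\]
Let $p=d-2$ if $d\ge5$, and let $p$ be any number larger than $d/2$ if $d=3,4$.

\begin{lemma}\label{discrepancy}
If $d\ge3$ and $\ell\ge1$, then $D(x,\ell)\lesssim\ell^p+\ell r^{d/2-1}$. If $d\ge5$, the mean of $D(x,\ell)^2$ over the sphere $|x-c|=r$ is $\lesssim\ell^{2d-4}+\ell^{3d/2-1}\log(2+r)$.
\end{lemma}

\begin{proof}
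The functions $\Theta$ and $\Theta_0$ are the Fourier transforms of two measures on $\R$, and $D$ is the uniform distance between their distribution functions. The second measure has density $O(\ell^{d-2})$, and the total masses differ by $O(1)$. Both transforms have Lipschitz constant $O(1/t_0)$, where $t_0=(r+\ell)^{-d-2}$. We multiply the second measure by a constant to make the masses equal, and apply Esseen's smoothing inequality:
\[
D(x,\ell)\lesssim\ell^{d-2}+\log(2+r+\ell)+\int_{t_0}^1|\Theta-\Theta_0|\,\frac{dt}t .
\]
The integral over $[1/\ell,1]$ is $O(\ell^p)$ by Lemma \ref{moments} and the bound for $\Theta_0$. Here we take $\beta=1/2$ if $d\ge5$. If $d=3,4$ we take $\beta$ close to $2/d$ and use H\"older's inequality.

Let $E(x)$ be the integral over $[t_0,1/\ell]$ plus the logarithm. In this range $b\le\sqrt2$. As long as $tr$ is less than half the minimal length of $\Lambda$, the sum in \eqref{poisson} is $O(b^d)$. On a dyadic interval where $tr\gtrsim1$, the number $b$ varies by a bounded factor. There the mean of the sum with respect to $t$ is $O(b)$, and its mean with respect to $t$ and the direction of $x-c$ is $O(b^d)$. Now
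\[
(\ell/b)^{d/2}b\le\ell t^{1-d/2},\qquad\int_{t_0}^{1/\ell}(\ell b)^{d/2}\frac{dt}t\lesssim\ell^{d/2}+\log(1/t_0).
\]
Hence $E\lesssim\ell^{d/2}+\ell r^{d/2-1}$, which proves the first claim, and the spherical mean of $E$ is $\lesssim\ell^{d/2}\log(2+r)$. For $d\ge5$ we have both $D\lesssim\ell^{d-2}+E$ and, as in \eqref{trivial}, $D\lesssim\ell^{d-1}$. So $D^2\lesssim\ell^{2d-4}+\ell^{d-1}E$.
\end{proof}

To change the window we will use, for $A>0$ and $x'=c+(x-c)/A$, the identity
\begin{equation}\label{ratio}
g_\ell(w-x)=g_{\ell/\sqrt A}(w-x')\exp\Big(-\frac{\pi(1-A)}{\ell^2}\Big(|w-c|^2-\frac{r^2}A\Big)\Big).
\end{equation}
The last factor is monotone in $|w-c|$, so it can be removed by partial summation.

\begin{lemma}\label{gaps}
Let $n=d-1$ and $\beta>3-s_d$, and let $L'$ be any translate of a fixed lattice in $\R^n$. For all large $T$ and all $\xi\in\R^n$ there is $z\in L'$ with $\xi\cdot z\ge0$ and $\big||z|^2-T^2\big|\lesssim T^\beta$.
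\end{lemma}

\begin{proof}
We may assume that $|\xi|=1$. Let $n\le3$. Among the vectors of a basis of the dual lattice and their negatives, choose one whose direction $u$ satisfies $\xi\cdot u\gtrsim1$. The set $L'$ lies on equally spaced hyperplanes orthogonal to $u$. Choose one with $T-O(1)\le z\cdot u\le T$. It remains to approximate a number of size $O(T)$ by a squared length in that hyperplane. Repeating this greedy step, we end with $z=Tu+O(\sqrt T)$ and an error $O(T^{2^{1-n}})$. Finally, $2^{1-n}=3-s_d$.

Let $n\ge4$ and assume, as we may, that $\beta<1$. Rescale $L'$ to covolume one and apply Lemma \ref{discrepancy} in dimension $n$, with $x=T\xi$ and $\ell=T^{1-\eps}$. The integral of the window over $T^2\le|z|^2<T^2+T^\beta$ is $\asymp\ell^{n-1}T^{\beta-1}$, and the sum differs from it by $O(T^{n-2+\eps})$. The points with $\xi\cdot z<0$ contribute $o(1)$. For small $\eps$ the integral dominates.
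\end{proof}

\section{Small exponents}

\begin{theorem}\label{th:never}
Let $d\ge2$ and $0<s<s_d$. If $N$ is large enough, depending on $\Lambda$ and $s$, no optimal spectrum with $N$ points is a lattice ball. If moreover $s>1$, every such spectrum satisfies
\[
\dft(S)\gtrsim N^{-\frac{s-1}{2d}}.
\]
\end{theorem}

\begin{remark}
This covers the whole range $0<s<d$ in the plane, and the Coulomb case $d=3$, $s=1$. The proof borrows the picture of terraces and steps from the theory of crystal surfaces. Near a point with a rational normal, a lattice ball of radius $R$ is a pile of flat discs with radii of order $\sqrt R$. We show that the potentials at the edges of two of these discs differ by an amount of order $R^{(s-1)/2}$, so that it pays to move points from one to the other.
\end{remark}

\subsection{The potential at the edges}

Put $n=d-1$ and $\psi(u)=\{u\}-\frac12$. For $\delta\in[0,1]$, $0<\eps<1$ and $\zeta_0\in\R^n$ with $|\zeta_0|^2=t$, define
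\[
G_\eps(t)=C_0\int_\eps^{1/\eps}\int_{\R^n}\psi(|\zeta|^2-\delta)\,g_r(\zeta-\zeta_0)\,d\zeta\;r^{s-d}\frac{dr}r .
\]

\begin{lemma}\label{profile}
Let $0<s<\min(3,d)$. The limits $G(j+\delta)=\lim_{\eps\to0}G_\eps(j+\delta)$, $j=1,2,\dots$, exist and are not all equal.
\end{lemma}

\begin{proof}
Put $a=(d-s)/2>0$ and $\sigma=(s-1)/2\in(-\frac12,1)$, so that $a+\sigma=n/2$. Let $t=j+\delta$. We insert the boundedly convergent series $\psi(u)=-\sum_{m\ge1}\sin(2\pi mu)/(\pi m)$. Since $e(m\delta)=e(mt)$, for $r^{-2}=2mu$ we have
\[
\int_{\R^n}e\big(m(|\zeta|^2-\delta)\big)g_r(\zeta-\zeta_0)\,d\zeta=(2m)^{-n/2}(u-i)^{-n/2}e^{-2\pi mt/(u-i)}.
\]
Therefore, with a constant $C_1>0$,
\[
G(t)=-C_1\sum_{m\ge1}\frac{I(2\pi mt)}{m^{1+\sigma}},\qquad
I(X)=\int_0^\infty u^{a-1}\Im\Big[(u-i)^{-n/2}e^{-X/(u-i)}\Big]du .
\]
To justify this, bound the last integrand by $u^{a-1}e^{-Xu/2}$ for $u\le1$, and by $Cu^{-2-\sigma}(1+X/u)e^{-X/(2u)}$ for $u\ge1$. The integral of its modulus is $O(X^{-a}+X^{-1-\sigma})$. So the $m$-th term is $O(m^{-1-n/2}+m^{-1-s})$, and dominated convergence applies.

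The substitution $v=1/(u-i)$ gives, with principal branches,
\[
I(X)=\lim_{T\to\infty}\Im\int_{1/(T-i)}^iv^{\sigma-1}(1+iv)^{a-1}e^{-Xv}dv,
\]
along a path in $\Re v>0$. Moving the lower endpoint to $1/T$ costs $O(T^{-1-\sigma})$. We then deform the path to the two horizontal half-lines that start at $1/T$ and at $i$:
\[
I(X)=\int_0^\infty e^{-X\tau}\Im\Big[\tau^{\sigma-1}(1+i\tau)^{a-1}+i^{n/2}e^{-iX}\tau^{a-1}(1-i\tau)^{\sigma-1}\Big]d\tau .
\]
For $X=2\pi mt$ the number $\phi_m=i^{n/2}e^{-iX}=i^{n/2}e(-m\delta)$ does not depend on $j$. Hence
\[
G(j+\delta)=-C_1\int_0^\infty e^{-2\pi(j+\delta)\tau}H(\tau)\,d\tau,\qquad H(\tau)=\sum_{m\ge1}\frac{H_m(\tau/m)}{m^{2+\sigma}},
\]
where
\begin{align*}
2iH_m(\tau)={}&\tau^{\sigma-1}\big[(1+i\tau)^{a-1}-(1-i\tau)^{a-1}\big]\\
&+\tau^{a-1}\big[\phi_m(1-i\tau)^{\sigma-1}-\overline{\phi_m}(1+i\tau)^{\sigma-1}\big].
\end{align*}
Near zero, $H_m(\tau)=O(|\tau|^\sigma+|\tau|^{a-1})$. So $H$ is holomorphic in $\Re\tau>0$, and on $(0,\infty)$ it is integrable at zero and of polynomial growth.

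Suppose that all the values $G(j+\delta)$ are equal. They tend to zero, so they vanish, and the Weierstrass approximation theorem in the variable $e^{-2\pi\tau}$ gives $H\equiv0$. Let $\tau\to i$. The sum of the terms with $m\ge2$ stays bounded. The term $m=1$ contains $(1+i\tau)^{a-1}$ and $(1+i\tau)^{\sigma-1}$ with nonzero coefficients. As $\sigma<1$, it can be bounded only if $a=\sigma$. In that case $0<n/2<2$, and the derivative of $\tau^{1-a}H(\tau)$ at zero is
\[
(a-1)\sum_{m\ge1}m^{-2-n/2}(1-\Re\phi_m).
\]
It vanishes only if every $\phi_m$ equals $1$. Then $i^{n/2}=\phi_1^2/\phi_2=1$, which is false.
\end{proof}

Fix a primitive vector $\lambda\in\Lambda$, call its direction vertical, and put $h=1/|\lambda|$. The lattice $L$ lies in horizontal layers at distance $h$ from each other, and each layer is a translate of a fixed $n$-dimensional lattice of density $h$. Given $B=B(c,R)$, we write $z=z(x)\in\R^n$ for the horizontal part of $x-c$. We number the layers so that layer $j$ lies at depth $h(j+\delta_R)$ below the top point of $B$, with $0\le\delta_R<1$. Put $\rho=\sqrt{2Rh}$. For fixed $j\ge1$, layer $j$ meets $B$ in a disc of radius $\rho_j$, where
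\[
\rho_j^2=(j+\delta_R)\rho^2+O(1).
\]

\begin{lemma}\label{local}
Let $0<s<\min(3,d)$ and fix $0<\eps<1$. Suppose that $R\to\infty$, that $\delta_R\to\delta$, and that $S$ is $o(1)$-close to $B$. There are $C_R\in\R$ and $\xi_R\in\R^n$, with $\xi_R=0$ if $s\le1$, such that for each fixed $j\ge1$
\[
k_{>\eps\rho}*\mu(x)=C_R+\xi_R\cdot z+h\rho^{s-1}\big(G_\eps(j+\delta)+O(\eps^{\min(1,3-s)})+o(1)\big)
\]
whenever $x$ is in layer $j$ and $|z|=\rho_j+o(\rho)$. The implied constant does not depend on $\eps$.
\end{lemma}

\begin{proof}
Let $F=k_{>\rho/\eps}*\mu$. By \eqref{trivial}, $|\nabla^2F|\lesssim(\rho/\eps)^{s-3}$. Also $|\nabla F|\lesssim(\rho/\eps)^{s-2}$ if $s<2$, and $|\nabla F|\lesssim R^{s-2}\log R$ if $2\le s<3$. In both cases $|\nabla F|=o(\rho^{s-1})$. The point $x$ is at horizontal distance $O(\rho)$ and vertical distance $O(1)$ from the top of $B$. So Taylor's formula at the top gives
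\[
F(x)=C_R+\xi_R\cdot z+\rho^{s-1}\big(O(\eps^{3-s})+o(1)\big).
\]
For $s\le1$ the linear term is $O(\eps\rho^{s-1})$, and we absorb it into the error.

It remains to show that, for $\ell=r\rho$ with $\eps\le r\le1/\eps$,
\begin{equation}\label{middle}
g_\ell*\mu(x)=h\rho^n\Big(\int_{\R^n}\psi(|\zeta|^2-\delta)\,g_r(\zeta-z/\rho)\,d\zeta+o(1)\Big).
\end{equation}
First replace the sum over each layer of $S$ by $h$ times the integral over the corresponding disc. For each fixed layer this is a Riemann sum, and the error is $o(\rho^n)$. For layer $i$ with $i$ large, write the disc as the whole hyperplane minus the exterior. The whole hyperplanes give a negligible total error by Poisson summation. The exterior points are at distance $\gtrsim\rho\sqrt i$ from $x$, so their sum and their integral are both $O(\rho^ne^{-c_\eps i})$ for some $c_\eps>0$. The total error is thus $o(\rho^n)$.

Now fix $\zeta$. The vertical line $z=\rho\zeta$ enters $B$ at depth $h|\zeta|^2+o(1)$, and the vertical factor of the Gaussian varies on the scale $\ell\to\infty$. By the Euler--Maclaurin formula, $h$ times the sum of this factor over the layers inside $B$, minus its integral along the chord, tends to $h\psi(|\zeta|^2-\delta)$ for almost every $\zeta$. The difference is uniformly bounded, so we may integrate in $\zeta$ and obtain \eqref{middle}.
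\end{proof}

\subsection{Proof of Theorem \ref{th:never}}

Suppose that the theorem fails along a sequence of optimal spectra. Then $S$ is $\eta$-close to a ball $B(c,R)$ with $R\asymp N^{1/d}\to\infty$, where $\eta=0$ if $s\le1$ and $\eta=o(R^{-(s-1)/2})$ if $s>1$. We may assume that $\delta_R\to\delta$. By Lemma \ref{profile} there are $j,j'\ge1$ and $\Delta>0$ such that
\[
G_\eps(j'+\delta)-G_\eps(j+\delta)\ge\Delta\qquad\text{for all small }\eps .
\]

\emph{The case $s>1$.} Here $R\eta=o(\rho^{3-s})$. Apply Lemma \ref{gaps} with $3-s_d<\beta<3-s$, first with $T^2=\rho_j^2-3R\eta-C\rho^\beta$ and then with $T^2=\rho_{j'}^2+3R\eta+C\rho^\beta$, for a large constant $C$. We obtain $w\in S$ in layer $j$ and $w'\notin S$ in layer $j'$ such that
\[
\xi_R\cdot z(w)\le0\le\xi_R\cdot z(w'),
\]
and such that $|w-c|^2$ and $|w'-c|^2$ are both $R^2+o(\rho^{3-s})$. By \eqref{slope}, $V=V_R+o(\rho^{s-1})$ at both points. By \eqref{trivial}, the scales $1\le\ell\le\eps\rho$ contribute $O((\eps\rho)^{s-1})$ to \eqref{UV}. So Lemma \ref{local} gives
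\[
U_S(w')-U_S(w)\ge h\rho^{s-1}\big(\Delta-O(\eps^{s-1}+\eps^{\min(1,3-s)})-o(1)\big).
\]
For small $\eps$ this tends to infinity, contrary to \eqref{swap}.

\emph{The case $s\le1$.} The gain per point is now at most of order one, so we move many points and average. Let $M=\lceil\rho^{n-1}\rceil$. Remove from layer $j$ of $S$ the $M$ points with largest $|z|$, one at a time and the outermost first. Then add to layer $j'$ the $M$ missing points with smallest $|z|$, the innermost first. All these points are at bounded distance from the edges of the two discs, so every intermediate set $S'$ is $O(1/\rho)$-close to $B$. Removing or adding $x$ changes $W$ by $-2U_{S'}(x)$ or $2U_{S'}(x)$. We split $k=k_<+k_>$ at the scale $\eps\rho$.

The contribution of $k_>$ to $U_{S'}(x)$ is
\[
k_>*\one_B(x)+k_>*\mu(x)+O(Mk_>(0)).
\]
For fixed $\eps$ the last term is $O(\rho^{s-2})$. The first is radial with gradient $O(\rho^{s-1}\log R)$, and $|x-c|=R+O(1/\rho)$, so it is constant up to $o(\rho^{s-1})$. The second is given by Lemma \ref{local}.

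The contribution of $k_<$ is
\[
\frac12\sum_{u\in L\setminus\{0\}}k_<(u)+\frac12\sum_{u\in L\setminus\{0\}}k_<(u)\big[\one_{S'}(x+u)+\one_{S'}(x-u)-1\big],
\]
where $k_<(u)\lesssim|u|^{s-d}e^{-|u|^2/(\eps\rho)^2}$. The first sum does not depend on $x$. Call $u$ \emph{bad} for $x$ if the bracket is not zero, and let $u_d$ be the vertical component of $u$. We have
\[
|x\pm u-c|^2-R^2=\pm2Ru_d+O(\rho|u|+|u|^2).
\]
So a bad $u$ with $u_d\ne0$ satisfies $|u|\gtrsim\rho$ and $|u_d|\lesssim|u|^2/\rho^2$. There are $O(t^{n+2}\rho^n)$ such vectors with $|u|\le t\rho$, and together they contribute $O(\eps\rho^{s-1})$.

Let $u$ be horizontal. In the layer of $x$, the set $S'$ contains all the points with smaller $|z|$ and none with larger $|z|$. So $u$ can be bad only if $2|z(x)\cdot u|\le|u|^2$. For a given $u$ this holds for $O(M|u|/\rho)$ of the points that we move. Indeed, if $n\ge2$ they lie in the intersection of an annulus of bounded width with a slab of width $|u|$, and if $n=1$ there are none unless $|u|\gtrsim\rho$. Over all the moves, the horizontal vectors therefore contribute at most a constant times
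\[
\frac M\rho\sum_{u\ne0,\ u_d=0}|u|\,k_<(u)\lesssim M\eps^s\rho^{s-1}.
\]

The constant terms cancel between removals and additions. So $W$ has increased by at least $2Mh\rho^{s-1}(\Delta-O(\eps^s)-o(1))$. This is positive for small $\eps$ and large $R$, a contradiction. \qed

\section{An upper bound for the defect}

\begin{theorem}\label{th:upper}
Every optimal spectrum $S$ with $N$ points is $\eta$-close to a ball of volume $N$, where
\[
\eta\lesssim\begin{cases}N^{-\frac{s-1}{2d}}&\text{if }1<s<\min(3,d-1),\\[2pt] N^{-\frac1d}&\text{if }d\ge5\text{ and }3\le s<d.\end{cases}
\]
In particular, if $1<s<\min(s_d,d-1)$, then $\dft(S)\asymp N^{-\frac{s-1}{2d}}$ for all large $N$.
\end{theorem}

\begin{proof}
Let $R$ be the radius of a ball of volume $N$, and put $\eta_R=R^{-\min((s-1)/2,1)}$. Under our hypotheses $p$ can be chosen so that $R^p\le\eta_RR^{d-1}$. Define
\[
\mathcal D(\ell)=\min(\ell^{d-1},\ell^p+\ell R^{d/2-1})\quad(1\le\ell\le R),\qquad\mathcal D(\ell)=R^p\quad(\ell>R).
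\]
If $|x-c|\le3R$ and $T\le3R$, the difference that defines $D(x,\ell)$ is $O(\mathcal D(\ell))$. For $\ell\le R$ this is \eqref{trivial} and Lemma \ref{discrepancy}. For $\ell>R$ we reduce to $\ell=R$ by \eqref{ratio} with $A=\ell^2/R^2$. Consequently, if $S$ is $\eta$-close to $B(c,R)$ with $\eta\le R$, then
\begin{equation}\label{window}
|g_\ell*\mu(x)|\lesssim\eta\min(\ell,R)^{d-1}+\mathcal D(\ell),\qquad|x-c|\le3R.
\end{equation}
We also have
\begin{equation}\label{total}
\int_1^\infty\mathcal D(\ell)\,\ell^{s-d}\frac{d\ell}\ell\lesssim\eta_RR^{s-1}.
\end{equation}
Indeed, the range $\ell\le\sqrt R$ gives $O(R^{(s-1)/2})$. On $[\sqrt R,R]$ the term $\ell R^{d/2-1}$ gives $O(R^{(s-1)/2})$ if $s<d-1$, and $O(R^{s-d/2}\log R)$ otherwise. The remaining terms give $O(R^{s-d+p}+\log R)$.

\emph{A first approximation.} Let $E$ be the union of the fundamental cells based at the points of $S$. For any set of $N$ points, $W(S)=\mathcal I(E)+o(R^{d+s})$ and $U_S=k*\one_E+o(R^s)$ on $L$. Comparing an optimal $S$ with a lattice ball and using \eqref{FP}, we find $c$ such that $|E\triangle B(c,R)|=o(N)$. Hence $U_S=V+o(R^s)$ uniformly on $L$. By counting, there are a point of $S$ with $|w-c|\ge R-O(1)$ and a point of $L\setminus S$ with $|w'-c|\le R+O(1)$. Since $V$ is strictly decreasing, \eqref{swap} shows that $S$ is $o(R)$-close to $B(c,R)$.

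\emph{Linearization.} Keep $R$ fixed and choose $c$ so that $S$ is $\eta$-close to $B=B(c,R)$ with $\eta$ as small as possible. Then $\eta=o(R)$. Suppose that $\eta/\eta_R\to\infty$ along a sequence, and put $t(w)=(|w-c|-R)/\eta$. We have $\mathcal D(R)=o(\eta R^{d-1})$, and the functions $g_1(\theta-x_0)$, $|x_0|\le1$, span a dense subspace of $C(\S^{d-1})$. Therefore
\begin{equation}\label{equi}
\frac1{\eta R^{d-1}}\sum_{w\in L}\delta_{(\theta(w),t(w))}\longrightarrow d\theta\,dt\qquad\text{vaguely on }\S^{d-1}\times\R .
\end{equation}
Along a subsequence, the radial projection of $(\delta_S-\delta_{L\cap B})/(\eta R^{d-1})$ on $\S^{d-1}$ converges weakly to $f\,d\theta$, with $|f|\le1$. Letting $\ell\to\infty$ in the bound for $D$ shows that $\#(L\cap B)=N+O(R^p)$, so $\int f\,d\theta=0$.

By \eqref{total}, the measure $\delta_{L\cap B}-\one_B$ contributes $o(\eta R^{s-1})$ to $k_{>1}*\mu$. By \eqref{window}, the scales $\ell\le\eps R$ contribute $(O(\eps^{s-1})+o(1))\eta R^{s-1}$. At larger scales we can use the weak convergence. With \eqref{UV} and \eqref{slope} we get, uniformly for $w\in L$ with $|t(w)|\le2$,
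\[
U_S(w)=V_R+\eta R^{s-1}\big(\mathcal Kf(\theta(w))-\kappa_1t(w)+o(1)\big).
\]
The function $\mathcal Kf$ is continuous, and $\eta R^{s-1}\to\infty$. By \eqref{swap}, along a subsequence there is a constant $C$ such that $u=\kappa_1^{-1}\mathcal Kf-C$ separates these points: $t\le u(\theta)+o(1)$ for those in $S$, and $t\ge u(\theta)-o(1)$ for the others. By \eqref{equi}, $|u|\le1$ and $f=u$.

Thus $f=\kappa_1^{-1}\mathcal Kf-C$ and $f$ has mean zero. By \eqref{eigen}, $f(\theta)=\xi\cdot\theta$ for some $|\xi|\le1$. But then $S$ is $o(\eta)$-close to $B(c+\eta\xi,R)$, contrary to the choice of $c$. So $\eta\lesssim\eta_R$. The last statement follows from Theorem \ref{th:never}.
\end{proof}

\section{Large exponents on rational tori}

The torus is \emph{rational} if there is $\vartheta>0$ such that $\vartheta|w|^2\in2\Z$ for all $w\in L$. Then $\vartheta L$ is a sublattice of $\Lambda$. The lattice is \emph{even unimodular} if we can take $\vartheta=1$, and in this case $L=\Lambda$.

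\begin{theorem}\label{th:exact}
Let $d\ge7$ and $3<s<d$.
\begin{enumerate}
\item If the torus is rational, there are infinitely many $N$ for which every optimal spectrum with $N$ points is a lattice ball.
\item If $\Lambda$ is even unimodular and $d\ge16$, then for all large integers $n$ the set $S_n=\{w\in L:|w|^2\le2n\}$ is, up to translation, the only optimal spectrum of its size.
\end{enumerate}
\end{theorem}

\begin{remark}
The first part applies to $E_8$ and to $\Z^d$ with $d\ge7$. On a rational torus the frequencies lie on spheres separated by gaps of order at least $1/R$. Filling these spheres exactly changes $W$ at the order $R^{d+s-4}$, while the roughness of the boundary matters at the order $R^{d-1}$. The first effect is the larger one when $s>3$. It is analogous to the shell correction of nuclear physics, and we compute it by the classical circle method for lattice points in balls; see \cite{W}.
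\end{remark}

Let $t=\vartheta a/q\ne0$, with $a/q$ in lowest terms. The function $e(t|w|^2/2)$ is periodic modulo $qL$. Its Fourier coefficients on $L/qL$ are Gauss sums, and squaring them shows that their moduli are at most $[\Lambda:\vartheta L]^{1/2}q^{-d/2}$. Put
\[
\gamma_c(t)=q^{-d}\sum_{w\in L/qL}e(t|w-c|^2/2)\quad\text{if }\vartheta ac\in\Lambda,
\]
put $\gamma_c(t)=0$ otherwise, and define
\begin{equation}\label{Psi}
\Psi_c(y)=-\sum_{t\in\vartheta\Q\setminus\{0\}}\frac{\gamma_c(t)}{(2\pi t)^2}\,e(-ty).
\end{equation}
The series converges absolutely because $d\ge7$. The function $\Psi_c$ is real and almost periodic, has mean zero, and depends only on $c$ modulo $L$. If $\vartheta c$ has order $m\le\infty$ modulo $\Lambda$, then only multiples $a$ of $m$ occur, so
\begin{equation}\label{order}
|\Psi_c|\le[\Lambda:\vartheta L]^{1/2}\,\frac{\zeta(d/2-2)}{12m^2}.
\end{equation}

\subsection{The limiting energy}

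Call a sequence of sets $S$ \emph{admissible} if $N\to\infty$ and $S$ is $O(1/R)$-close to a ball $B=B(c,R)$ of volume $N$. Optimal spectra are admissible by Theorem \ref{th:upper}. So are lattice balls, because a ball of radius $T$ contains $|B(0,T)|+O(T^{d-2})$ points of $L$.

After translating and passing to a subsequence we may assume that $c\to c_0$, and that either $R|c-c_0|$ is bounded or it tends to infinity. In the first case we replace $c$ by $c_0$, which preserves admissibility, and we say that the center is \emph{fixed}. We then pass to a subsequence along which all the limits $\gamma(t)=\lim\gamma_c(t)e(-tR^2/2)$ exist. In the second case we put $\gamma=0$. Let $\Psi$ be the series \eqref{Psi} with coefficients $\gamma$. Thus $\Psi$ is either the uniform limit of $\Psi_c(R^2/2+\cdot)$ or zero.

We write $y(w)=(|w-c|^2-R^2)/2$. We denote by $\langle\cdot\rangle$ the mean over $\S^{d-1}$, and by $\omega_{d-1}$ the area of $\S^{d-1}$.

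\begin{proposition}\label{limit}
Let the torus be rational, $d\ge7$ and $3<s<d$, and take an admissible sequence as above. Then $\Phi(v)=\Psi(v)+v^2/2$ is convex, and with $\mathfrak m=\Phi''$,
\[
R^{2-d}\sum_{w\in L}\delta_{(\theta(w),y(w))}\longrightarrow d\theta\,d\mathfrak m(y)\qquad\text{vaguely}.
\]
Pass to a subsequence along which the part of this sum carried by $S$ converges to $\chi\,d\theta\,d\mathfrak m$, where $0\le\chi\le1$, and put
\[
f(\theta)=\Phi'(0-)+\int(\chi-\one_{y<0})\,d\mathfrak m,\qquad P(\theta)=\Phi(0)-\int y\,(\chi-\one_{y<0})\,d\mathfrak m .
\]
Then $\langle f\rangle=0$, and uniformly for $w\in L$ with $y(w)$ bounded,
\begin{equation}\label{Ulimit}
U_S(w)=V_R+R^{s-2}\big(\mathcal Kf(\theta(w))-\kappa_1y(w)+o(1)\big).
\end{equation}
Moreover, with a number $C_N$ that depends only on $N$, $s$ and $\Lambda$,
\begin{equation}\label{Wlimit}
W(S)=C_N+\kappa_1\omega_{d-1}R^{d+s-4}(J+o(1)),\qquad J=\big\langle2P+\kappa_1^{-1}f\,\mathcal Kf\big\rangle .
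\end{equation}
\end{proposition}

\begin{proof}
\emph{Step 1: the lattice.} Let $\ell=\varrho R$ and $x=c+Rx_0$. The limits in Steps 1 and 2 are locally uniform in $\varrho>0$ and $x_0\in\R^d$. Put $\bar g=\int_{\S^{d-1}}g_\varrho(\theta-x_0)\,d\theta$. Let $\Sigma$ be the image under $y$ of the measure $R^{2-d}g_\ell(w-x)(\delta_L-dw)$, so that
\[
\Xi(t):=\int e(ty)\,d\Sigma=R^{2-d}e(-tR^2/2)\,(\Theta-\Theta_0)(t).
\]
Let $\phi_R$ be continuous and compactly supported. Suppose that $|\widehat{\phi_R}(t)|\lesssim(R^{-2}+|t|)^{-2}$, and that $\widehat{\phi_R}$ converges locally uniformly on $\R\setminus\{0\}$ to a function $\widehat\phi$. We claim that
\begin{equation}\label{circle}
\int\phi_R\,d\Sigma=\int\widehat{\phi_R}\,\Xi\,dt\longrightarrow\bar g\sum_{t\in\vartheta\Q\setminus\{0\}}\gamma(t)\widehat\phi(t).
\end{equation}

For $|t|\le1/\ell$, \eqref{poisson} gives $|\Theta-\Theta_0|\lesssim R^{d/2}b^2$, with $b\asymp R(R^{-2}+|t|)$. So this range contributes $O(R^{3-d/2})=o(1)$, and so does $\Theta_0$ on $|t|\ge1/\ell$. By Lemma \ref{moments}, the contribution of $\Theta$ on $1/\ell\le|t|\le\tau$ is $O(\tau^{d/2-3})$. Since $\varphi_\ell$ has period $\vartheta$, its contribution on $|t|\ge1/\tau$ is $O(\tau)$. Thus it is enough to consider compact subsets of $\R\setminus\{0\}$.

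On such a set, the points where $\varphi_\ell\le\eps$ contribute $O(\eps^{1-2\beta})$, by Lemma \ref{moments} with $2/d<\beta<1/2$. The other points are within $O_\eps(R^{-2})$ of a number $\vartheta a/q$ with $q=O_\eps(1)$. Indeed, if $M=[\Lambda:\vartheta L]$, then $\Lambda\subset(\vartheta/M)L$. So the sum in \eqref{weyl} is $\lesssim(1+1/m_0)^d$, where $m_0$ is the minimal length of the planar lattice
\[
\{(\ell(tq-\vartheta a/M),\,q/\ell):a,q\in\Z\}.
\]
Hence $\varphi_\ell(t)>\eps$ forces $m_0=O_\eps(1/R)$, as required.

Finally let $t=t_1+v/R^2$, with $t_1=\vartheta a/q$ fixed and $v$ bounded. Expand $e(t_1|w|^2/2)$ in the characters $e(\lambda\cdot w/q)$, $\lambda\in\Lambda/q\Lambda$, and apply Poisson summation. If $R\dist(\vartheta ac,\Lambda)\to\infty$, every term is $o(R^d)$. Otherwise the center is fixed, $\vartheta ac\in\Lambda$, and only $\lambda=\vartheta ac$ survives. In both cases
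\[
R^{-2}\,\Xi(t_1+v/R^2)\longrightarrow\gamma(t_1)\int_{\R^d}g_\varrho(z-x_0)\,e\big(v(|z|^2-1)/2\big)\,dz .
\]
By Fourier inversion, the integral of the right side over $v\in\R$ is $\gamma(t_1)\bar g$. This proves \eqref{circle}.

For a fixed $\phi\in C^2_c(\R)$ the limit in \eqref{circle} is $\bar g\int\phi''\Psi$. As the Gaussians span a dense subspace of $C(\S^{d-1})$, this gives the vague convergence, and it shows that $\Phi''\ge0$. Next take $\phi_R(y)=R^2F((y-v)/R^2)\one_{y<v}$, where $F\in C_c^3(\R)$ and $F(0)=0$. Integration by parts shows that the hypotheses hold with $\widehat\phi(t)=F'(0)e(-tv)/(2\pi t)^2$. So
\begin{equation}\label{kink}
\int_{y<v}R^2F\Big(\frac{y-v}{R^2}\Big)d\Sigma\longrightarrow-\bar g\,F'(0)\Psi(v).
\end{equation}

\emph{Step 2: the potential.} The measure $\Sigma$ is carried by $y\ge-R^2/2$. Taking $F(u)=-u$ on $[-1,0]$, we get $\int(v-y)_+d\Sigma\to\bar g\Psi(v)$. These functions of $v$ become convex when a fixed multiple of $v^2$ is added. Hence $\Sigma((-\infty,v])\to\bar g\Psi'(v)$ whenever $v$ is not an atom of $\mathfrak m$. Split $\mu$ at such a level $v<0$, chosen so that $S$ contains all the lattice points with $y\le v$. We obtain
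\begin{equation}\label{gausslimit}
R^{2-d}\,g_{\varrho R}*\mu(c+Rx_0)\longrightarrow\int_{\S^{d-1}}g_\varrho(\theta-x_0)f(\theta)\,d\theta .
\end{equation}
The measure $\mu$ has total mass zero and gives mass $O(R^{d-2})$ to every ball centered at $c$. By partial summation the left side of \eqref{gausslimit} is $O(\varrho^{-2})$ for $x_0=0$. Letting $\varrho\to\infty$ gives $\langle f\rangle=0$.

Since $s>3$, \eqref{window} and the proof of \eqref{total} show that the scales outside $[\eps R,R/\eps]$ contribute $(O(\eps^{s-2}+\eps^{d-s})+o(1))R^{s-2}$ to $k_{>1}*\mu$. So \eqref{UV}, \eqref{slope} and \eqref{gausslimit} give \eqref{Ulimit}.

\emph{Step 3: the energy.} Split $k=k_<+k_>$ at $\ell_0=\log^2R$. We have
\[
\sum_{\substack{w,w'\in S\\ w\ne w'}}k_<(w-w')=N\sum_{u\in L\setminus\{0\}}k_<(u)+O(R^{d-1}\ell_0^{s+1}).
\]
As $\mu$ has mass zero, also $\int k_<*\one_B\,d\mu=-\int k_<*\one_{B^c}\,d\mu=O(R^{d-1}\ell_0^{s+1})$. These errors are $o(R^{d+s-4})$ because $s>3$. Writing $\delta_S=\one_B+\mu$ in the energy of $k_>$, we get
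\[
W(S)=C_N+2\int(V-V_R)\,d\mu+\int k_>*\mu\,d\mu+o(R^{d+s-4}).
\]

For $s>3$ the potential of the unit ball is a $C^3$ function of $|x|^2$. So on $B$ we can write $V-V_R=R^sg_R(w-c)F(y/R^2)$, with $F$ as in \eqref{kink} and $F'(0)=-\kappa_1e^\pi$. We apply \eqref{kink} with $\varrho=1$ and $x_0=0$ to the measure $\delta_{L\cap B}-\one_B$, and \eqref{slope} to $\delta_S-\delta_{L\cap B}$. This gives
\[
\int(V-V_R)\,d\mu=\kappa_1\omega_{d-1}R^{d+s-4}(\langle P\rangle+o(1)).
\]

For the last term we use $\int g_{\sqrt2\ell}*\mu\,d\mu=(\sqrt2/\ell)^d\|g_\ell*\mu\|_2^2$. Let $\ell_0/\sqrt2\le\ell\le2R$ and $r=|x-c|$. Apply \eqref{ratio} with $A$ the point of $[\frac12,2]$ nearest to $r/R$. Its last factor is at most $e^{-\pi(r-R)^2/(4\ell^2)}$ on $B$ if $r\ge R$, and on $B^c$ if $r<R$. In the latter case we write $\one_B=1-\one_{B^c}$ and use Poisson summation for the whole lattice. The same bound for the factor holds up to a constant on the layer $y=O(1)$, which contains $S\triangle(L\cap B)$. Hence, for some $c_1>0$,
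\[
|g_\ell*\mu(x)|\lesssim e^{-\pi(r-R)^2/(4\ell^2)}\big(\ell^{d-2}+D(x',\ell/\sqrt A)\big)+e^{-c_1\ell^2}\one_{r<R}.
\]
Since $\log R\lesssim\ell^{1/2}\le\ell^{d/2-3}$, the mean square bound of Lemma \ref{discrepancy} gives
\[
\|g_\ell*\mu\|_2^2\lesssim R^{d-1}\ell^{2d-3}.
\]
For $\ell\ge2R$, \eqref{ratio} with $A=\ell^2/R^2$ and Lemma \ref{discrepancy} give $|g_\ell*\mu(x)|\lesssim R^{d-2}e^{-r^2/\ell^2}$.

It follows that the scales outside $[\eps R,R/\eps]$ contribute $O(\eps^{s-3}+\eps^{d-s})R^{d+s-4}$ to $\int k_>*\mu\,d\mu$. For the other scales we use \eqref{gausslimit}, with dominated convergence justified by the two pointwise bounds and the first part of Lemma \ref{discrepancy}. Therefore
\[
\int k_>*\mu\,d\mu=\omega_{d-1}R^{d+s-4}(\langle f\,\mathcal Kf\rangle+o(1)),
\]
which proves \eqref{Wlimit}.
\end{proof}

\subsection{Proof of Theorem \ref{th:exact}}

For every $v\in\R$, Taylor's formula for $\Phi$ gives
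\begin{equation}\label{legendre}
P+vf=\Phi(0)+v\Phi'(0-)+\int(v-y)(\chi-\one_{y<0})\,d\mathfrak m\le\Phi(v),
\end{equation}
with equality if $\chi=\one_{y<v}$. Taking $v=f(\theta)$ we get $2P+f^2\le2\Psi(f)$. Let $f_1$ be the component of degree one of $f$. Since $\langle f\rangle=0$, \eqref{eigen} gives
\begin{equation}\label{key}
J\le\big\langle2\Psi(f)-\Delta(f-f_1)^2\big\rangle,\qquad\Delta=1-\frac{\kappa_2}{\kappa_1}=\frac{2(s-1)}{d+s}.
\end{equation}
In both parts it is enough to show that every sequence of optimal spectra of the relevant sizes has a subsequence for which the conclusion holds. So we pass to subsequences freely.

\emph{Proof of (1).} As $\gamma_0(\vartheta)=1$, we have $\sup\Psi_0>0$. By \eqref{order}, the number $\Psi^*=\sup_c\sup_y\Psi_c(y)$ equals $\sup\Psi_{c_*}$ for some $c_*$, because only finitely many classes modulo $L$ can compete. By almost periodicity there are $Y_i\to\infty$ with $\Psi_{c_*}(Y_i)\to\Psi^*$. Let $N_i$ be the size of $L\cap B(c_*,\sqrt{2Y_i})$.

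We first apply Proposition \ref{limit} to these lattice balls. We may assume that $Y_i-R^2/2\to v_0$, and then $\Psi$ attains its maximum $\Psi^*$ at $v_0$. Since $\Phi$ is convex, $\Psi$ is differentiable at $v_0$ and $\Psi'(v_0)=0$. So $\chi=\one_{y<v_0}$ and $f=\Phi'(v_0)=v_0$. As $\langle f\rangle=0$, we get $v_0=0$ and $J=2\Psi^*$.

Now take optimal spectra with $N_i$ points, with their own $c$, $\Psi$ and $f$. By \eqref{Wlimit} they have $J\ge2\Psi^*$. So \eqref{key} forces $f=f_1$ and $\Psi(f_1)\equiv\Psi^*>0$. In particular the center is fixed, and $\vartheta c$ has finite order modulo $\Lambda$. Hence the values $|w-c|^2$ lie in a fixed arithmetic progression. It follows that $\mathfrak m$ has discrete support and that $\Psi''=-1$ outside it, so $\Psi$ is not constant on any interval. Therefore $f=0$.

By \eqref{Ulimit} and \eqref{swap}, $y(w)\le y(w')+o(1)$ for all $w\in S$ and $w'\notin S$. The distinct values of $y$ are uniformly separated, so eventually $y(w)\le y(w')$. Thus $S$ is a lattice ball.

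\emph{Proof of (2).} The quadratic form $|w|^2/2$ on $L/qL$ is an orthogonal sum of hyperbolic planes, so $\gamma_0(a/q)=q^{-d/2}$. Summing over fractions not necessarily in lowest terms, we get
\[
2\Psi_0(y)=-\frac1{\zeta(d/2)}\sum_{m\ge1}m^{2-d/2}B_2(\{y/m\}),\qquad B_2(u)=u^2-u+\tfrac16 .
\]
In particular $1+\Psi_0''$ is carried by $\Z$ and gives mass at least $g=1/\zeta(d/2)$ to every integer.

Apply Proposition \ref{limit} to the sets $S_n$, with $c=0$ and $n-R^2/2\to v_0$. The convex function $\Phi$ is linear on each interval $[v_0+j,v_0+j+1]$, with slopes $y_j$ that satisfy $y_{j+1}-y_j\ge g$. It is the maximum of these linear functions, so for suitable numbers $h_j$
\[
2\Psi(v)=\max_{j\in\Z}\big(h_j-(v-y_j)^2\big).
\]
For $S_n$ we have $f=y_0$, so $y_0=0$. Equality in \eqref{legendre} at $v=v_0+\frac12$ then gives $J=h_0$.

Put $\eps=(\zeta(d/2-2)-1)/4$. Since $B_2(\frac12)=-\frac1{12}\le B_2\le\frac16$ on $[0,1]$,
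\[
h_j\le2\sup\Psi_0\le\frac{g}{12}(1+4\eps),\qquad h_0\ge2\Psi(v_0+\tfrac12)\ge\frac g{12}(1-8\eps).
\]
So $h_j-h_0\le\eps$. For $d\ge16$ we have $g>0.995$ and $\eps<0.0044$, and hence $h_0>0.07$.

Now take optimal spectra of the same sizes, so that $J\ge h_0$. If the center is not fixed, or is not in $L$, then \eqref{key} and \eqref{order} give $J\le\zeta(6)/24<0.05$. So after a translation $c=0$, and $\Psi$ is the function just described. Put $\Delta_1=\Delta/(1+\Delta)\ge4/(d+7)$. Maximizing the integrand of \eqref{key} over the value of $f$, we get
\[
0\le J-h_0\le\langle H(f_1)\rangle,\qquad H(z)=\max_j\big(h_j-h_0-\Delta_1(z-y_j)^2\big).
\]
We have $16\eps\le\Delta_1g^2$. For $d=16$ the left side is less than $0.08$ and $4g^2/(d+7)>0.17$. When $d$ grows by $2$, the left side at least halves, while $4g^2/(d+7)$ does not. So $u=\sqrt{\eps/\Delta_1}$ is at most $g/4$.

We claim that $\int_0^TH<0$ for every $T>0$. This is clear if $T\le y_1-u$, because $H<0$ on $(0,y_1-u)$. For larger $T$ we use the majorant
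\[
H(z)\le\Delta_1\big(u^2-\dist(z,\{y_j\})^2\big).
\]
Its integral over a whole interval $[y_j,y_{j+1}]$ is at most $-\Delta_1g^3/48$. It is nonnegative on $[y_1-u,y_1]$, which settles $T\le y_1$. Its integral over an initial part of $[y_j,y_{j+1}]$ is at most $\frac23\Delta_1u^3\le\Delta_1g^3/96$, which settles $T>y_1$. In the same way $\int_{-T}^0H<0$.

If $f_1\ne0$, its distribution has an even density that decreases with $|z|$. It is therefore a mixture of uniform distributions on intervals $[-T,T]$, and $\langle H(f_1)\rangle<0$, which is impossible. So $f_1=0$. For $v\ne0$ we have
\[
2\Psi(v)-\Delta v^2\le h_0+\max\big(-(1+\Delta)v^2,\ \eps-\Delta_1g^2\big)<h_0,
\]
and \eqref{key} gives $f=0$. As in (1), $S$ is eventually a lattice ball centered at the origin. It has the same size as $S_n$, so $S=S_n$. \qed

\begin{remark}
We have not decided whether large lattice balls can be optimal when $s=3$, when $s>3$ and the torus is irrational or $d\le6$, or when $d=3,4$ and $s_d\le s<3$. In the last range, the only ingredient missing from the proof of Theorem \ref{th:never} is a better exponent in Lemma \ref{gaps}.
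\end{remark}

\end{document}
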